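# Least Squares Regression with Markovian Data: The Tradeoff Between Memory and Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on a Markov chain with mixing time $\tau$ can require $\tau$ times more samples than regression on independent data. The chains behind this bound repeat one vector for about $\tau$ steps. Once the samples are slightly perturbed, $d$ noiseless observations determine a $d$-dimensional parameter whatever the mixing time, provided the learner can store them. We ask how much of the factor $\tau$ survives at each memory size.

For $\tau\ge d$ and a memory of $M$ bits, with $M$ between roughly $d$ and $d^2$, the worst-case sample complexity on such chains is $\tilde\Theta(d\tau/\sqrt M)$. On isotropic chains with noise level $\sigma$, the minimax risk after this burn-in is $\tilde\Theta(\sigma^2d\tau/(T\sqrt M))$. The lower bounds hold for every algorithm, even one that knows the chain. They rest on a stream of rank $O(\sqrt M)$ that no $M$-bit algorithm can distinguish from a full-rank perturbation of itself.

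Experience replay does not attain this tradeoff: any method that keeps $B$ linear combinations of the samples needs $\tilde\Omega(d\tau/B)$ samples. We attain it by storing small pieces of many samples. With nearly linear memory, this improves on SGD and on data dropping by a factor of $\sqrt d$, up to logarithms.

## 1 Introduction

Bresler, Jain, Nagaraj, Netrapalli and Wu [1] showed that Markovian data can slow both the bias and the variance of least squares regression by a factor of the mixing time $\tau$. In the worst case it is therefore optimal to run SGD on one sample out of every $\tilde\Theta(\tau)$, an algorithm they call SGD-DD. They also showed that on a Gaussian autoregressive (AR) chain, experience replay with a large buffer reduces the factor to $\sqrt\tau$.

Their hard chains stay at one point for long periods, so the samples that SGD-DD discards contain nothing new. This obstruction is fragile. If each feature vector receives a tiny independent perturbation and the labels are exact, any $d$ consecutive samples determine the parameter. What remains is a computational obstruction, because solving those equations uses about $d^2$ numbers of memory. Replay lies between the two extremes, spending some memory to undo some dependence.

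Work on Markovian stochastic approximation [2, 3], on variants of replay [4, 5] and on learning without mixing [6] does not give lower bounds in terms of memory. A separate literature, starting with Raz [7], does. For independent isotropic Gaussian samples, Sharan, Sidford and Valiant [8] proved that $d^2/4$ bits force $\Omega(d\log\log(1/\varepsilon))$ samples for small error $\varepsilon$. A recent preprint [9] improves this to $\Omega(d\log(1/\varepsilon))$. Dagan, Kur and Shamir [10] proved that fitting a single stream of $d$ equations requires $\Omega(d^2)$ bits. We know of no earlier bound for regression that relates memory to mixing.

We address two questions.

1. How much of the factor $\tau$ can an arbitrary algorithm with $M$ bits remove?
2. Is a replay buffer the best use of those bits?

For slowly mixing chains, the answers are a factor of $\sqrt M$, and no.

| Learner | Memory | Samples | Reference |
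|---|---|---|---|
| SGD-DD | $d$ | at most $d\tau$ | [1] |
| Best method with $B$ vectors, including replay | $Bd$ | $d\tau/B$ | Theorems 3, 4 |
| Best unrestricted method | $M=Bd\le d^2$ | $d\tau/\sqrt M$ | Theorems 1, 5 |
| Solving the equations | $d^2$ words | $d$ | Proposition 1 |

**Table 1.** Samples needed for constant error on noiseless, smoothed, isotropic chains with $\tau\ge d$. Logarithmic factors are suppressed, and a word has polylogarithmically many bits. The middle rows are matching upper and lower bounds.

### 1.1 Notation and Markov Chain Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $s_{\min}$ for the least singular value, and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive universal constants. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries.

A stationary Markov chain with kernel $\mathsf P$ and stationary law $\pi$ has *mixing time at most $\tau$* if
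$$\mathbb E_{z\sim\pi}\,\mathrm{TV}(\mathsf P^{j\tau}(z,\cdot),\pi)\le2^{-j}\qquad\text{for all }j\ge1 .$$
Our hard chains satisfy this from every starting state. Throughout, $\tau\ge2$ is an integer, $d\ge6$, and $\Lambda=\log(d\tau T)$.

## 2 Problem Formulation and Main Results

Let $(X_t,\xi_t)\in\mathbb R^d\times\mathbb R$ be a function of the state at time $t$ of a stationary chain with mixing time at most $\tau$. The learner observes $X_t$ and
$$Y_t=\langle X_t,w^*\rangle+\sigma\xi_t,\qquad t=1,\dots,T,$$
where $\|w^*\|\le1$ and $0\le\sigma\le1$. We assume $\mathbb E\|X_t\|^2\le d$ and $\mathbb E\xi_t^2\le1$. We also assume that the processes $(X,\xi)$ and $(X,-\xi)$ have the same law.

The risk is $\mathbb E\|\hat w-w^*\|^2$. When $\mathbb EX_tX_t^\top=I$, this is the excess square loss under the stationary law.

An *$M$-bit algorithm* keeps a state $S_t\in\{0,1\}^M$. It updates by $S_t=F_t(S_{t-1},X_t,Y_t)$ and outputs a function of $S_T$. These maps are arbitrary measurable functions. They may depend on the law of the chain and on a free random tape.

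### 2.1 Problem Settings

- **Smoothed chains.** The chain is *$\delta$-smoothed* if $(X_t)$ has the law of $(V_t+\delta G_t)$, where the $G_t$ are i.i.d. $\mathcal N(0,I_d)$ and independent of the process $(V_t)$. Our upper bounds depend on $\delta$ only through $\log(1/\delta)$.
- **Isotropic chains.** The chain is *isotropic* if $(X_t,\xi_t)$ has identity covariance and the law of the whole process is invariant under each fixed orthogonal map of $\mathbb R^{d+1}$. The noise then behaves like an unobserved feature. It is correlated over time, as in the agnostic setting of [1].

The Gaussian AR chain of [1], rescaled and run in $\mathbb R^{d+1}$, has both properties. Without noise or a memory constraint, smoothing removes the mixing time entirely.

**Proposition 1.** *On a $\delta$-smoothed chain with $\sigma=0$, risk $\varepsilon$ is achievable with $d$ samples and $O(d^2\log(d/(\delta\varepsilon)))$ bits.*

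### 2.2 Main Results

Take $\delta=\exp(-C\Lambda^4)$, $\tau\ge d$ and $d\Lambda^C\le M\le d^2$. Tildes hide powers of $\Lambda$.

- **Bias.** Over all $\delta$-smoothed chains with $\sigma=0$, the worst-case number of samples needed for constant risk is $\tilde\Theta(d\tau/\sqrt M)$ (Theorems 1 and 5).
- **Variance.** Over isotropic $\delta$-smoothed chains, for $1/T\le\sigma\le1$ and $T\ge\Lambda^Cd\tau/\sqrt M$, the minimax risk is
$$\tilde\Theta\Big(\frac{\sigma^2d}{T}\cdot\frac{\tau}{\sqrt M}\Big).$$
- **Replay.** Methods that keep $B$ whole vectors gain a factor of $\tilde\Theta(B)$ over SGD-DD in the worst case (Theorems 3 and 4). The best use of the same memory gains $\tilde\Theta(\sqrt{Bd})$.

## 3 Lower Bounds for Bias and Variance with Bounded Memory

**Theorem 1.** *Let $C\Lambda^2\le M\le d^2$. There is an isotropic, $\delta$-smoothed chain with standard Gaussian marginals, mixing time at most $\tau$, and $\log(1/\delta)\le C\Lambda^4$, on which every $M$-bit algorithm satisfies*
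$$\sup_{\|w^*\|\le1}\mathbb E\|\hat w-w^*\|^2\ \ge\ c\min\Big\{1,\frac{\sigma^2d\tau}{T\sqrt M}\Big\}.$$
*If $T\le d\tau/\sqrt M$, the left side is at least $1/2$, even when $\sigma=0$.*

Taking $M=d^2$ and $T=\tau$ exhibits a sharp threshold. With $d^2$ bits the learner needs more than $\tau$ samples, and $\tau$ may be superpolynomial in $d$. With $O(d^2\log^4(d\tau))$ bits, $d$ samples suffice on the same noiseless problem. The difficulty comes entirely from the dependence between samples, since SGD needs only $O(d)$ independent samples from the same marginal.

### 3.1 The Hard Chain

Fix an integer $k$ and put $n_h=1+hk$. A *tree sequence of height $h$* is a random list of $2^h$ vectors in $\mathbb R^{n_h}$, defined recursively.

- At height $0$ it is the single number $1$.
- At height $h$, draw two independent sequences $(c'_t),(c''_t)$ of height $h-1$ and two independent Gaussian matrices $A_1,A_2\in\mathbb R^{n_{h-1}\times n_h}$. List the vectors $A_1^\top c'_t$, followed by the vectors $A_2^\top c''_t$.

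Let $m=\lceil\log_2\tau\rceil$, $N=2^m$ and $r=n_m$. The state of the chain consists of a tree sequence $(c_1,\dots,c_N)$, a Gaussian matrix $U\in\mathbb R^{(d+1)\times r}$, a position $j\in\{1,\dots,N\}$, and a vector $G\sim\mathcal N(0,I_{d+1})$. It emits
$$(X,\xi)=\sqrt{1-\delta^2}\;U\frac{c_j}{\|c_j\|}+\delta G.\tag{1}$$

At each step $G$ is redrawn. With probability $2/\tau$, everything else is redrawn too, with $j$ uniform. Otherwise $j$ advances by one modulo $N$, and the tree and $U$ are redrawn when it wraps around.

In the stationary law the four components are independent and $j$ is uniform. The mixing time is at most $\tau$ because $(1-2/\tau)^\tau<1/4$. The chain is isotropic and $\delta$-smoothed, and its marginals are $\mathcal N(0,I_{d+1})$.

An *epoch* is a maximal time interval with one tree and one matrix $U$. The number $J$ of epochs that meet $\{1,\dots,T\}$ satisfies
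$$\mathbb EJ\le1+3T/\tau.\tag{2}$$

### 3.2 Low Rank Is Invisible to Bounded Memory

Let the *low-rank stream* be (1) with the term $\delta G$ deleted. It has rank at most $r$ within each epoch.

**Theorem 2.** *Let $C\Lambda^2\le M\le d^2$. Let $k$ be the largest multiple of $4$ for which $r\le\sqrt M/12$, and let $\delta=\exp(-C_0\Lambda^4)$ for a large universal constant $C_0$. For any $M$-bit algorithm, the laws of its output after $T$ steps of the stream (1) and of the low-rank stream are within $1/24$ in total variation.*

Theorem 1 follows because an epoch of the low-rank stream is worth at most $r$ independent samples.

**Proof sketch (proofs in Appendix A).** Consider one row $u$ of $U$. The first half of an epoch depends on $u$ only through $A_1u$, which leaves $k$ directions undetermined. We show that, as a consequence, an $M$-bit summary of that half retains only $\tilde O(M/k+r)$ bits about $u$.

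A distribution with so little concentration becomes smooth after the independent projection $A_2$, which discards $k$ dimensions. The algorithm therefore cannot notice if the two halves use slightly perturbed copies of $u$. These perturbations supply fresh Gaussian vectors for the two subtrees, and we recurse.

The recursion is a real-valued analogue of the pseudorandom generators of Nisan [12] and Impagliazzo, Nisan and Wigderson [13]. Blanchard [11] used subspaces resampled at nested time scales to prove memory lower bounds for feasibility problems.

## 4 Sub-Optimality of Experience Replay

A *$B$-vector method* keeps $B$ vectors in $\mathbb R^d$, initially zero, and finally outputs one of them. At time $t$ it replaces each vector by a linear combination of the stored vectors and $X_t$. The coefficients are exact real numbers and may depend arbitrarily on all the data seen so far.

This class contains SGD, momentum, iterate averaging and SGD-DD, with $B=O(1)$. It also contains uniform, prioritized and reverse replay from a buffer of $B-O(1)$ samples, with any number of replay steps.

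**Theorem 3.** *Suppose $1\le B\le cd/\log\tau$ and $T\le cd\tau/(B\log\tau)$. On the chain (1) with $k=B+2$ and $\delta=\exp(-C\Lambda^2)$, every $B$-vector method has risk at least $1/3$, for every unit vector $w^*$ and every $\sigma$.*

To use the perturbations $\delta G_t$, the method must cancel the much larger low-rank part of the samples. But at the midpoint of each subtree it carries only $B$ directions, while the next half misses $k>B$ random directions. This prevents the cancellation. Appendix B gives the proof.

## 5 Sketched Replay

Let $\mathbf X\in\mathbb R^{d\times b}$ have $b$ consecutive feature vectors as its columns, with labels $\mathbf Y$ and noise $\boldsymbol\xi$. Let $P$ be the orthogonal projection onto its range. Let $\kappa_b,\nu_b$ be numbers such that
$$\mathbb EP\succeq I/\kappa_b,\qquad\mathbb E\|\mathbf X(\mathbf X^\top\mathbf X)^{-1}\boldsymbol\xi\|^2\le\nu_b .$$
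When $\sigma=0$ we take $\xi=0$.

The block Kaczmarz step $\mathbf X(\mathbf X^\top\mathbf X)^{-1}(\mathbf X^\top w-\mathbf Y)$ converges at a rate governed by $\kappa_b$ [17], but it stores $bd$ numbers. We reduce this in two ways. First, we replace the Gram matrix by that of a small sketch, as in [18, 19]. Second, we compute *different coordinates of the step from different blocks*. By stationarity, the second change affects neither the mean of the step nor its expected squared norm, however strongly the blocks are correlated.

**Algorithm 1 (sketched replay).** The inputs are a block length $b$, a number of slices $\ell$, and an accuracy $\varepsilon\in(0,1/2)$. Set
$$L=\log\frac{dT}{\delta\varepsilon},\qquad D=\tau\lceil CL\rceil,\qquad p=\lceil C(b+L)\rceil,\qquad n=\Big\lfloor\frac{T}{2(D+\ell b)}\Big\rfloor .$$
Split the coordinates into slices $I_1,\dots,I_\ell$ of size at most $\lceil d/\ell\rceil$. Start from $w=0$ and run $2n$ rounds of the following steps.

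1. Drop $D$ samples. Draw a $p\times d$ matrix $\Pi$ with $p$-wise independent uniform entries $\pm p^{-1/2}$, and store its seed.
2. For $j=1,\dots,\ell$, read the next block $(\mathbf X,\mathbf Y)$. Keep only $\Pi\mathbf X$, the residuals $\mathbf X^\top w-\mathbf Y$, and the rows $\mathbf X_{I_j}$. Compute
$$v_{I_j}=\mathbf X_{I_j}\big(\mathbf X^\top\Pi^\top\Pi\mathbf X\big)^{-1}(\mathbf X^\top w-\mathbf Y),$$
then discard the block.
3. Replace $w$ by the projection of $w-\alpha v$ onto the unit ball.

The step size is $\alpha=1/8$ in the first $n$ rounds, and then $4\kappa_b/(i+32\kappa_b)$ for $i=0,\dots,n-1$. This schedule follows [21].

**Theorem 4.** *On a $\delta$-smoothed chain, if $b\le d/2$ and $n\ge1$, Algorithm 1 can be run with $O((d+pb+bd/\ell)L)$ bits and satisfies*
$$\mathbb E\|\hat w-w^*\|^2\le e^{-n/(16\kappa_b)}+\frac{96\,\sigma^2\kappa_b^2\nu_b}{n}+\varepsilon .$$
*On an isotropic chain one can take $\kappa_b=d/b$ and $\nu_b=b/(d-b-1)$.*

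With $\ell=1$ and exact arithmetic, this is a $(b+1)$-vector method. It needs $\tilde O(d+d\tau/b)$ samples on isotropic chains, so Theorem 3 is tight up to logarithms. Using many slices does better.

**Theorem 5.** *Let $C(d+L^2)L\le M\le d^2$, and define*
$$\tau_M=1+\sqrt{\frac{\tau\max\{\tau,d\}}{M}} .$$

*(a) A single $M$-bit algorithm achieves, on every isotropic $\delta$-smoothed chain,*
$$\mathbb E\|\hat w-w^*\|^2\le2\exp\Big(-\frac{cT}{L^{3/2}d\,\tau_M}\Big)+CL^{3/2}\,\frac{\sigma^2d\,\tau_M}{T}+\varepsilon .$$

*(b) For every $\delta$-smoothed chain with $\sigma=0$, some $M$-bit algorithm has risk at most $2\varepsilon$ once $T\ge CL^{5/2}d\,\tau_M$.*

If $\tau\ge d$, then $\tau_M\le2\tau/\sqrt M$, which matches Theorem 1. If $\tau\le d$ and the memory is nearly linear, then $\tau_M=\tilde O(\sqrt\tau)$. The bias rate that [1] obtained for the AR chain with a large buffer thus holds for every smoothed isotropic chain, with nearly linear memory.

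Part (b) involves no condition number. Its algorithm applies a fixed linear preconditioner that depends on the law of the chain and is part of the program. Proofs are in Appendix C.

## 6 Conclusion

On smoothed, slowly mixing chains, $M$ bits of memory replace the mixing time $\tau$ by $\tau/\sqrt M$, and no algorithm does better in the worst case. A buffer of whole samples falls polynomially short of this. In the noiseless case, the dependence on $\tau$ disappears abruptly once about $d^2$ words are available.

Three questions remain open. For $\tau<d$, our upper and lower bounds for unrestricted algorithms differ by a factor of up to $\sqrt{d/\tau}$. Our lower bounds use a quasi-polynomially small $\delta$, and we do not know whether a polynomially small one suffices. Finally, without isotropy, the matching upper bound uses knowledge of the law of the chain.

## Appendix A. Lower Bounds with Bounded Memory: Proofs

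We use two standard facts.

**(F1)** If $G$ is a $p\times q$ Gaussian matrix with $p\ge q+2$, then $\mathbb E\operatorname{tr}(G^\top G)^{-1}=q/(p-q-1)$. By Markov's inequality, $s_{\min}(G)\ge\sqrt{\epsilon/q}$ with probability at least $1-\epsilon$.

**(F2)** If $g$ and its weak derivatives up to order $j$ belong to $L^1(\mathbb R^a)$, then
$$\|\partial_ig\|_1\le2\,\|g\|_1^{1-1/j}\,\|\partial_i^jg\|_1^{1/j}.$$
In one dimension this is the Kolmogorov–Stein inequality [16]. Applying it on each line in direction $i$ and using Hölder's inequality gives the stated form.

### A.1 A Short Message Leaves a Random Projection Smooth

**Lemma 1.** *Let $k\ge8$ be a multiple of $4$, let $a\ge1$, $n=a+k$ and $\epsilon\in(0,1/2)$. Let $u\sim\mathcal N(0,I_n)$ and the $a\times n$ Gaussian matrices $A,A'$ be independent. Let $S$ be a randomized function of $(A,Au)$ with at most $2^M$ values. Then for every fixed $z\in\mathbb R^n$,*
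$$\mathrm{TV}\big((S,A',A'u),\,(S,A',A'(u+z))\big)\le4\epsilon+R\|z\|,$$
*where $R\ge1$ satisfies*
$$\log R\le C\Big(\frac{n^2}{k^2}\log\frac n\epsilon+\frac{nM}{k^3}\Big).$$

The first step below is a moment estimate of the kind used for $k$-plane transforms [14] and in [8]. The second is the Fourier argument for smoothness of projections [15].

*Proof.* Let $\gamma$ be the law of $u$, and let $\phi_s(A,Au)$ be the conditional probability that $S=s$. Put
$$f_s(u)=\mathbb E_A\phi_s(A,Au),\qquad p_s=\int f_s\,d\gamma,$$
and discard the values $s$ with $p_s=0$.

Each of the bounds
$$\|u\|\le\sqrt{n/\epsilon},\qquad\|A\|_F\le n/\sqrt\epsilon,\qquad\|A'\|_F\le n/\sqrt\epsilon$$
fails with probability at most $\epsilon$. When they hold, $Au$ and $A'u$ lie in the cube $\mathcal C=[-n^2/\epsilon,n^2/\epsilon]^a$. Its volume is at most $V=(2n^2/\epsilon)^n$. Define
$$H=\frac{2n}k\log\frac{2nV\,2^{2M/k}}\epsilon,\qquad E_s=\{u:f_s(u)>e^Hp_s\}.$$
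Markov's inequality gives $\gamma(E_s)\le e^{-H}$.

*Step 1: $u$ rarely lies in $E_S$.* Let $g_s(A,\cdot)$ be the Lebesgue density of the image of the measure $\mathbf 1_{E_s}\gamma$ under $A$. We take the version given by the lower limit of averages over shrinking cubes. Set $q=k/2$.

For linearly independent $u_1,\dots,u_q$, the Gaussian vector $(Au_1,\dots,Au_q)$ has density at most $\prod_iD_i^{-a}$, where $D_i$ is the distance from $u_i$ to the span of its predecessors. Expand the $q$-th power of a cube average as an integral over $u_1,\dots,u_q$, and apply Fatou's lemma. For every $y$ this gives
$$\mathbb E_A\,g_s(A,y)^q\le\int_{E_s^q}\prod_{i=1}^qD_i^{-a}\,d\gamma^{\otimes q}.\tag{3}$$

Given its predecessors, $D_i$ is the length of a standard Gaussian vector in at least $a+k/2$ dimensions. Hence $\gamma(D_i\le t)\le t^{a+k/2}$ for $t\le1$. Splitting the integral at $t=e^{-H/n}$ gives
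$$\int_{E_s}D_i^{-a}\,d\gamma(u_i)\le t^{-a}e^{-H}+\frac{a+k/2}{k/2}\,t^{k/2}\le2n\,e^{-Hk/(2n)}.$$
Integrating in the order $u_q,\dots,u_1$ bounds (3) by the $q$-th power of this quantity. Since $\sum_s\phi_s=1$,
$$\begin{aligned}\mathbb P(u\in E_S,\ Au\in\mathcal C)&=\int_{\mathcal C}\mathbb E_A\sum_s\phi_s(A,y)g_s(A,y)\,dy\\&\le\int_{\mathcal C}\Big(\sum_s\mathbb E_Ag_s(A,y)^q\Big)^{1/q}dy\\&\le V\,2^{2M/k}\cdot2n\,e^{-Hk/(2n)}=\epsilon .\end{aligned}$$
Thus the event
$$\mathcal G=\{u\notin E_S,\ \ \|u\|\le\sqrt{n/\epsilon},\ \ \|A'\|_F\le n/\sqrt\epsilon\}$$
has probability at least $1-4\epsilon$.

*Step 2: smoothness on $\mathcal G$.* Let $\mu_s$ be the measure $f_s\gamma$ restricted to $E_s^c\cap\{\|u\|\le\sqrt{n/\epsilon}\}$. Its mass is at most $p_s$, and its Lebesgue density is at most $(2\pi)^{-n/2}e^Hp_s$. Its characteristic function therefore satisfies $|\hat\mu_s|\le p_s$ and, by Plancherel's theorem,
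$$\int|\hat\mu_s|^2\le(2\pi)^{n/2}e^Hp_s^2 .$$

Let $\psi_s$ be the density of the image of $\mu_s$ under $A'$, so that $\hat\psi_s(\zeta)=\hat\mu_s(A'^\top\zeta)$. The vector $A'^\top\zeta$ has density at most $(2\pi)^{-n/2}\|\zeta\|^{-n}$. Hence
$$\mathbb E_{A'}|\hat\psi_s(\zeta)|^2\le p_s^2\min\{1,\ e^H\|\zeta\|^{-n}\}.$$
Take $j=k/4$ and split the Fourier integral at $\|\zeta\|_\infty=1$:
$$\mathbb E_{A'}\|\partial_i^j\psi_s\|_2^2\le\frac{p_s^2}{(2\pi)^a}\Big(2^a+e^Ha2^a\int_1^\infty t^{2j-k-1}dt\Big)\le e^Hp_s^2 .$$

When $\|A'\|_F\le n/\sqrt\epsilon$, the function $\psi_s$ is supported in $\mathcal C$. Then $\|\partial_i^j\psi_s\|_1\le V^{1/2}\|\partial_i^j\psi_s\|_2$. By (F2) and Jensen's inequality,
$$\mathbb E_{A'}\big[\|\partial_i\psi_s\|_1;\ \|A'\|_F\le n/\sqrt\epsilon\big]\le2p_s(Ve^H)^{2/k}.$$

Translating $\psi_s$ by $A'z$ changes it by at most $\|A'z\|\sum_i\|\partial_i\psi_s\|_1$ in $L^1$. Sum over $s$ and add $\mathbb P(\mathcal G^c)$. This proves the lemma with $R=n^2\epsilon^{-1/2}(Ve^H)^{2/k}$. ∎

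### A.2 Recursion over the Tree

Let $R$ be the largest of the constants of Lemma 1 for $n=n_1,\dots,n_m$. Put
$$\eta=\frac\epsilon{2R\sqrt r},\qquad\lambda=\sqrt{\epsilon/r},\qquad\delta_h=\epsilon(\eta\lambda)^h .$$

**Lemma 2.** *Let $(c_t)$ be a tree sequence of height $h\le m$, and let $u\sim\mathcal N(0,I_{n_h})$ be independent of it. Let $e_t:\mathbb R^{n_h}\to[-\delta_h,\delta_h]$ be fixed measurable functions. The final states of any $M$-bit algorithm on the two streams*
$$\big(c_t,\langle c_t,u\rangle\big)_t\qquad\text{and}\qquad\big(c_t,\langle c_t,u\rangle+e_t(c_t)\big)_t$$
*are within $13\cdot2^h\epsilon$ in total variation.*

*Proof.* We may fix the random tape. Let $\Delta_h$ be the supremum of this distance over all algorithms and all admissible $(e_t)$. At height $0$ we shift a standard normal variable by at most $\epsilon$, so $\Delta_0\le\epsilon$.

Let $h\ge1$. Define a *split stream* by using $u+\eta z_1$ in place of $u$ in the first half, and $u+\eta z_2$ in the second half. Here $z_1,z_2$ are independent standard Gaussian vectors.

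*Splitting changes the final state by at most $5\epsilon$, with or without $(e_t)$.* Condition on $z_1,z_2$. The law of $u+\eta z_1$ is within $\eta\|z_1\|/2$ of that of $u$. At this cost, we may assume that the two halves use $u$ and $u+\eta(z_2-z_1)$.

The state $S$ at the midpoint is then a randomized function of $(A_1,A_1u)$. The final state is a randomized function of $S$, $A_2$ and $A_2(u+\eta(z_2-z_1))$. By Lemma 1, the total cost is at most
$$\mathbb E\big[\eta\|z_1\|/2+4\epsilon+R\eta\|z_2-z_1\|\big]\le4\epsilon+2R\eta\sqrt r=5\epsilon .$$

*In the split stream, removing $(e_t)$ costs at most $2\epsilon+2\Delta_{h-1}$.* By (F1), $A_iA_i^\top\succeq\lambda^2I$ for $i=1,2$, except with probability $2\epsilon$. Given such $A_i$, we can write $A_iz_i=\lambda u_i+o_i$ in law. Here $u_i$ is standard Gaussian and $o_i$ is an independent Gaussian vector.

Condition on $u,A_1,A_2,o_1,o_2$. The two halves are now independent. If $(c'_t)$ is the subtree used in half $i$, the algorithm receives $A_i^\top c'_t$ together with
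$$\langle c'_t,A_iu+\eta o_i\rangle+\eta\lambda\Big(\langle c'_t,u_i\rangle+\frac{e_t(A_i^\top c'_t)}{\eta\lambda}\Big).$$
This is a fixed function of an item of a height $h-1$ stream whose perturbation is bounded by $\delta_{h-1}$. Removing the perturbations one half at a time therefore costs at most $2\Delta_{h-1}$.

We split, remove $(e_t)$, and undo the split. This gives $\Delta_h\le2\Delta_{h-1}+12\epsilon$, and so $\Delta_h\le13\cdot2^h\epsilon$. ∎

### A.3 Proof of Theorem 2

The choice of $k$ gives $k\ge8$, $M/k^2\le Cm^2$ and $n_h/k\le m+1$. Take $\epsilon=(d\tau T)^{-C}$. Then $\log R\le C\Lambda^3$, and so $\log(1/\delta_m)\le C\Lambda^4$.

Write $c_t$ for the tree vector used at time $t$, and $u_i$ for row $i$ of the current matrix $U$. Coordinate $i$ of (1) equals
$$\frac{\sqrt{1-\delta^2}}{\|c_t\|}\Big(\langle c_t,u_i\rangle+\frac{\delta\|c_t\|G_{t,i}}{\sqrt{1-\delta^2}}\Big).$$
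Clip the second term in the parentheses to $[-\delta_m,\delta_m]$. We have $\mathbb E\|c_t\|^2=\prod_{h\le m}n_h\le r^m$. Clipping therefore changes the stream with probability at most $2T(d+1)\delta^2r^m/\delta_m^2$, which is below $1/48$ for large $C_0$.

Condition on the epoch boundaries, the positions and all the $G_t$. Remove the clipped terms for one epoch and one coordinate at a time. In each step, also condition on the other epochs and on the other rows of $U$.

Every sample of the epoch is then a fixed function of the corresponding item of a stream as in Lemma 2. The algorithm simply ignores the items outside the epoch. There are at most $T(d+1)$ steps, with total cost at most $13NT(d+1)\epsilon\le1/48$. ∎

### A.4 Proof of Theorem 1

For fixed $w^*$ and $\sigma$, the label is a function of $(X_t,\xi_t)$, so Theorem 2 applies to the learner. We may assume $\|\hat w\|\le1$, which bounds the loss by $4$.

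In the low-rank stream, the columns of the matrices $U$ define $rJ$ independent Gaussian regression examples. Every observation $(X_t,Y_t)$ is a linear combination of them. Given $J$, the coefficients are independent of the examples and of $w^*$. We may reveal these examples to the learner. Put $\bar n=r\,\mathbb EJ$.

*Suppose $T\le d\tau/\sqrt M$.* By (2), $\bar n\le d/12+d/4=d/3$. Draw $w^*$ uniformly from the unit sphere. Given the examples, the component of $w^*$ orthogonal to their feature vectors has a symmetric law. The risk on the low-rank stream is therefore at least the expected squared norm of that component, which is at least $1-\bar n/d\ge2/3$. On the true stream the risk is at least $2/3-4/24=1/2$.

*Suppose $T>d\tau/\sqrt M$ and $\sigma>0$.* Then $T\ge\tau$, so $\bar n\le T\sqrt M/(3\tau)$. Take $w^*\in\{\pm\theta\}^d$ with $\theta^2=\min\{1/d,\ \sigma^2/(4\bar n)\}$.

Flipping one coordinate changes the law of the examples by at most $2\bar n\theta^2/\sigma^2\le1/2$ in KL divergence. By Pinsker's inequality, it changes that law by at most $1/2$ in total variation. On the true stream, the two output laws are thus within $1/2+2/24<3/4$.

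Each coordinate consequently has the wrong sign with average probability at least $1/8$, and a wrong sign costs at least $\theta^2$. The risk is at least $d\theta^2/8$, as required. ∎

**Remark (finite, fully observed chains).** Draw $N_0$ independent length-$N$ paths of (1) once and for all, and let each new epoch use one of them chosen uniformly. The feature vectors are almost surely distinct. So $X_t$ is itself a finite Markov chain and $Y_t$ is a function of $X_t$, as in [1]. Averaged over this draw, the law of the data changes by at most $T^2/N_0$. The lower bounds therefore persist, with smaller constants, for learners that are not told the finite kernel.

## Appendix B. Sub-Optimality of Experience Replay: Proof of Theorem 3

Let $\epsilon=(d\tau T)^{-C}$ and $\lambda=\sqrt{\epsilon/d}$. For small $c$, the hypotheses and (2) give $r\,\mathbb EJ\le d/20$. Condition on the epoch boundaries and the positions.

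The update rule expresses each stored vector as $\sum_sa_s\|c_s\|X_s$. Let $\mathcal A_t\subset\mathbb R^t$ be the span of the $B$ coefficient vectors $a$ at time $t$. Then $\dim\mathcal A_t\le B$. Moreover, the first $s$ coordinates of any element of $\mathcal A_t$ form an element of $\mathcal A_s$.

Let $a\in\mathcal A_T$ represent the output. For each node $v$ of each tree, put
$$y_v=\sum_ta_tc_t^{(v)},$$
where $(c_t^{(v)})$ is the tree sequence of that node and the sum runs over its observed times. At a leaf observed at time $t$, we have $y_v=a_t$. At a node with children $v_1,v_2$,
$$y_v=A_1^\top y_{v_1}+A_2^\top y_{v_2}.$$

The first term lies in a subspace $F$ of dimension at most $B$. Namely, $F$ is a linear image of $\mathcal A_s$, where $s$ is the last observed time in $v_1$, and $F=\{0\}$ if there is no such time. This subspace is independent of $A_2$.

Since $k=B+2$, (F1) applies to $A_2^\top$ followed by projection onto $F^\perp$. It also applies to $A_1^\top$. Except with probability $3\epsilon$, both maps have least singular value at least $\lambda$, and $\|A_2\|\le d/\sqrt\epsilon$. In that case
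$$\|y_{v_2}\|\le\frac{\|y_v\|}\lambda,\qquad\|y_{v_1}\|\le\frac{\|y_v\|+\|A_2\|\,\|y_{v_2}\|}\lambda .$$
Both norms are thus at most $K\|y_v\|$, with $\log K\le C\Lambda$. A union bound over at most $4\tau T$ nodes gives
$$\max_t|a_t|\le K^m\max_j\|y_j\|,$$
where $y_j$ belongs to the root of epoch $j$.

Keeping only the first $d$ rows of each $U_j$ and $G_t$, the output is
$$\hat w=\sqrt{1-\delta^2}\sum_{j\le J}U_jy_j+\delta\sum_ta_t\|c_t\|G_t .$$
With probability at least $9/10$ we have $rJ\le d/2$. In that case, except with probability $\epsilon$, (F1) shows that the first term has norm at least $\frac\lambda2\max_j\|y_j\|$. Except with probability $\epsilon$, the second term has norm at most
$$\delta K^mT\sqrt{r^md}\;\epsilon^{-1}\max_j\|y_j\| .$$
For $\delta=\exp(-C\Lambda^2)$, this is at most one hundredth of the norm of the first term.

Let $E$ be the span of the columns of all the $U_j$. We have shown that $\operatorname{dist}(\hat w,E)\le\|\hat w\|/99$. On the other hand, the projection of $w^*$ onto $E$ has expected squared norm at most $1/20$. So $\operatorname{dist}(w^*,E)\ge1/\sqrt2$ with probability at least $9/10$.

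All these events hold together with probability at least $3/4$. On them, either $\|\hat w\|\ge2$ and the error is at least $1$, or the error is at least $1/\sqrt2-2/99>2/3$. The risk is at least $\frac34\cdot\frac49=\frac13$. ∎

## Appendix C. Sketched Replay: Proofs

### C.1 Conditioning of Smoothed Blocks

**Lemma 3.** *On a $\delta$-smoothed chain, let $Z$ be the $b\times b$ matrix of the coordinates of $b$ consecutive samples along $b$ fixed orthonormal directions. Then $\mathbb P(s_{\min}(Z)\le\delta t/b^{3/2})\le t$. The same bound holds for $s_{\min}(\mathbf X)$.*

*Proof.* Condition on $(V_t)$ and on all the other columns. The component of a given column along a unit normal to the others is Gaussian with variance $\delta^2$. So its distance from their span is at most $\delta t/b$ with probability at most $t/b$. The least singular value is at least the smallest such distance divided by $\sqrt b$. Finally, $s_{\min}(\mathbf X)\ge s_{\min}(Z)$. ∎

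*Proof of Proposition 1.* Apply Lemma 3 with $b=d$, together with Markov's inequality. Except with probability $\varepsilon/8$, both $\|\mathbf X\|$ and $\|\mathbf X^{-1}\|$ are at most polynomial in $d/(\delta\varepsilon)$. Store the equations with $O(\log(d/(\delta\varepsilon)))$ bits per entry, solve them, and project the solution onto the unit ball. ∎

### C.2 Proof of Theorem 4

**The sketch.** Let $\Theta\in\mathbb R^{d\times b}$ be an orthonormal basis for the range of a block, and put $W=\Theta^\top\Pi^\top\Pi\Theta$. Call the block *embedded* if $\frac12I\preceq W\preceq\frac32I$.

For a unit vector $x$ and even $j\le p/2$, the moment $\mathbb E(\|\Pi x\|^2-1)^j$ is the same as for fully independent signs. By Bernstein's inequality it is at most $(Cj/p)^{j/2}$. Take $j$ to be a small multiple of $p$ and use a $1/4$-net of size $9^b$. Given the block, it is embedded except with probability $9^be^{-cp}\le\varepsilon/(CT)$.

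**One ideal round.** Fix $w$ and put $e=w-w^*$. Suppose the round uses a fresh stationary stretch of the chain and exact arithmetic. For block $j$, let $z=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\boldsymbol\xi$ and
$$v^{(j)}=\mathbf 1\{\text{embedded}\}\;\Theta W^{-1}\Theta^\top(e-\sigma z).$$
Let $\tilde v$ agree with $v^{(j)}$ on $I_j$ for each $j$. When all blocks are embedded, $\tilde v$ is the vector $v$ of Algorithm 1.

The $v^{(j)}$ are identically distributed. Summing over the slices therefore gives
$$\mathbb E\tilde v=\mathbb Ev^{(1)},\qquad\mathbb E\|\tilde v\|^2=\mathbb E\|v^{(1)}\|^2 .$$
By symmetry of the noise, $\mathbb E[z\mid\mathbf X,\Pi]=0$. A block is embedded with conditional probability at least $3/4$, and then $\frac23I\preceq W^{-1}\preceq2I$. Hence
$$\langle e,\mathbb E\tilde v\rangle\ge\tfrac12e^\top(\mathbb EP)e,\qquad\mathbb E\|\tilde v\|^2\le4e^\top(\mathbb EP)e+4\sigma^2\nu_b .$$
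For $\alpha\le1/8$ it follows that
$$\mathbb E\|e-\alpha\tilde v\|^2\le\Big(1-\frac\alpha{2\kappa_b}\Big)\|e\|^2+4\alpha^2\sigma^2\nu_b .\tag{4}$$
Projection onto the unit ball does not increase the error.

**Dependence and rounding.** After $D$ dropped samples, the data of a round can be coupled with a stationary stretch independent of the past. The coupling fails with probability at most $2^{-CL}$.

By Lemma 3 and Markov's inequality, the following also hold except with probability $\varepsilon/(CT)$. All data in the round have size at most $e^{CL}$, every block has least singular value at least $e^{-CL}$, and every block is embedded. On this event the update is $e^{CL}$-Lipschitz in the stored numbers, in a neighborhood of radius $e^{-CL}$.

Storing $O(L)$ bits per number thus changes the update from the current iterate by at most $\varepsilon/(CT)$. We round $w$ toward zero, and skip the update in case of overflow or singularity. All iterates then stay in the unit ball. So (4) holds in expectation for the actual iterates, with an extra term $\varepsilon/T$. Over all rounds these terms contribute at most $\varepsilon$.

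The algorithm stores $O(d+pb+bd/\ell)$ numbers and a seed of $O(p\log(pd))$ bits, which gives the memory bound.

**Solving the recursion.** We omit the extra terms. After the first $n$ rounds, the risk $x_0$ is at most $e^{-n/(16\kappa_b)}+\sigma^2\kappa_b\nu_b$. Put $i_0=32\kappa_b$. In the second phase, (4) gives
$$(i+i_0)^2x_{i+1}\le(i+i_0-1)^2x_i+64\sigma^2\kappa_b^2\nu_b .$$
Telescoping yields $x_n\le\min\{1,i_0/n\}\,x_0+64\sigma^2\kappa_b^2\nu_b/n$. This is the claimed bound.

**Isotropic chains.** Both $P$ and $z$ depend only on the span of the $b$ vectors $(X_t,\xi_t)$ in $\mathbb R^{d+1}$. This span is uniformly distributed, so we may compute with a Gaussian matrix. That gives $\mathbb EP=(b/d)I$ and, by (F1), $\mathbb E\|z\|^2=b/(d-b-1)$. ∎

### C.3 Preconditioning a General Chain

The next lemma is a quantitative block version of Forster's transformation [20].

**Lemma 4.** *Consider a $\delta$-smoothed chain and $b\le d/2$. There is a matrix $Q$ with $I\preceq Q\preceq\Gamma I$, where $\Gamma=Cd^{10}/\delta^4$, such that the projection $P_Q$ onto the range of $Q^{1/2}\mathbf X$ satisfies $\mathbb EP_Q\succeq\frac b{2d}I$.*

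*Proof.* Put $\theta=\delta/(64d^{5/2})$ and $\Gamma=16/\theta^4$. On the compact convex set $I\preceq Q\preceq\Gamma I$, minimize the smooth function
$$\mathbb E\log\frac{\det(\mathbf X^\top Q\mathbf X)}{\det(\mathbf X^\top\mathbf X)}-\frac b{2d}\log\det Q .$$
The first-order condition, multiplied by $Q^{1/2}$ on both sides, reads
$$\mathbb EP_Q-\frac b{2d}I=N_1-N_\Gamma .$$
Here $N_1,N_\Gamma\succeq0$ are supported on the eigenspaces of $Q$ for the eigenvalues $1$ and $\Gamma$, respectively. It suffices to show that $\Gamma$ is not an eigenvalue.

Suppose it is, with unit eigenvector $v$. Let $P_1$ be the projection onto the eigenspace for $1$, which may be zero. The first-order condition and $\operatorname{tr}P_Q=b$ give
$$v^\top(\mathbb EP_Q)v\le\tfrac14,\qquad\mathbb E\operatorname{tr}(P_1P_Q)\ge b/2.\tag{5}$$

Let $Z$ consist of the coordinates of $\mathbf X$ along the top $b$ eigenvectors of $Q$, starting with $v$. Let $\lambda_b$ be the $b$-th largest eigenvalue. By Lemma 3 and Markov's inequality, $s_{\min}(Z)\ge\theta\|\mathbf X\|$ with probability at least $7/8$. There are two cases.

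- *If $\lambda_b\ge\sqrt\Gamma$,* then on this event every $y$ in the range of $Q^{1/2}\mathbf X$ satisfies $\|P_1y\|\le\|y\|/(\theta\Gamma^{1/4})=\|y\|/2$. Hence $\mathbb E\operatorname{tr}(P_1P_Q)\le b/4+b/8$, contradicting (5).
- *If $\lambda_b<\sqrt\Gamma$,* choose $x$ with $Zx=(1,0,\dots,0)^\top$. On the same event, $Q^{1/2}\mathbf Xx$ equals $\sqrt\Gamma\,v$ plus an orthogonal vector of norm at most $\Gamma^{1/4}/\theta=\sqrt\Gamma/2$. Hence $v^\top(\mathbb EP_Q)v\ge\frac78\cdot\frac45$, again contradicting (5). ∎

### C.4 Proof of Theorem 5

Let $\omega=\lfloor M/(C'L)\rfloor$ for a large constant $C'$. By hypothesis we may assume $\omega\ge d+L^2$. Choose
$$b=\Big\lfloor\sqrt{\omega\min\{\tau,d\}/d}\Big\rfloor,\qquad\ell=\lceil bd/\omega\rceil .$$
Then $1\le b\le d/2$ and $d+pb+bd/\ell=O(\omega)$, so the algorithm fits in $M$ bits. Also $\ell b\le b+\tau$, and therefore
$$\frac{D+\ell b}b\le1+\frac{CL\tau}b\le CL^{3/2}\tau_M .$$
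If $T\ge CL^{3/2}d\,\tau_M$, it follows that $n\ge1$ and $nb\ge cT/(L^{3/2}\tau_M)$.

**(a)** Apply Theorem 4 with $\kappa_b=d/b$ and $\kappa_b^2\nu_b\le3d/b$. For smaller $T$, the output $0$ satisfies the bound if $c$ is small enough.

**(b)** Take $Q$ and $\Gamma$ from Lemma 4. Run the algorithm on the features $\Gamma^{-1/2}Q^{1/2}X_t$ and the labels $\Gamma^{-1/2}Y_t$, with accuracy $\varepsilon/\Gamma$.

This problem is $(\delta/\sqrt\Gamma)$-smoothed and admits $\kappa_b=2d/b$. Its parameter $Q^{-1/2}w^*$ lies in the unit ball, and $L$ grows by only a constant factor. Multiplying the output by $Q^{1/2}$ gives risk at most
$$\Gamma\exp\Big(-\frac{cT}{L^{3/2}d\,\tau_M}\Big)+\varepsilon .$$
Since $\log(\Gamma/\varepsilon)\le CL$, this is at most $2\varepsilon$ when $T\ge CL^{5/2}d\,\tau_M$. ∎
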